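\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{{\cal F}}
\newcommand{\opt}{{\rm d}_1(g,{\cal F})}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algo}[1]{\begin{center}\fbox{\begin{minipage}{14cm}#1\end{minipage}}\end{center}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{que}[thm]{Question}

\title{Deterministic density estimation at linear cost:\\ the correct constant is 4}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many inner products with test-functions are needed to select, from $n$ distributions, one whose $L_1$-distance to an unknown distribution is within a constant factor of the best. Mahalanabis and \v{S}tefankovi\v{c} attain the optimal constant $3$ deterministically with $O(n)$ inner products, after spending $\Theta(n^2)$ on preprocessing.

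We show that when preprocessing is counted, the correct constant for deterministic algorithms of linear cost is $4$. We construct examples on which every constant below $4$ requires $\Omega(n^{3/2})$ inner products, and we give an estimator with constant $4+\eps$ that uses $O_\eps(n)$ inner products in total. A second estimator shows that the exponent $3/2$ is exact for constants just below $4$. The examples also show that the known near-linear randomized algorithms that reach constant $3$ by pairwise tests cannot be derandomized.
\end{abstract}

\section{Introduction}

We are given a class $\F$ of $n$ distributions and an empirical distribution $h$ coming from an unknown distribution $g$. The task~\cite{DL01} is to select $f\in\F$ with
\begin{equation}\label{goal}
\|f-g\|_1\leq C\,\opt+O(\Delta),
\end{equation}
where $\opt$ is the error of the best member of $\F$ and $\Delta$ is the empirical error.

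Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS08} consider algorithms that see their input only through inner products with test-functions, and they charge an algorithm for the inner products it uses. Their efficient minimum loss-weight estimate is deterministic, has the optimal constant $C=3$, and has linear cost. However, it needs the distances between all pairs in $\F$ in advance. If $\F$ is used only once, its cost is quadratic. Later work avoided this preprocessing by using randomness and allowing a probability of failure.

How good can a deterministic estimate be if its \emph{total} cost is linear? As far as we know, no constant was known to be achievable, and nothing excluded the constant $3$. We prove that the deterministic cost of \eqref{goal} is
\[
\Theta(n)\ \ \mbox{for every } C>4,\qquad\qquad \Omega(n^{3/2})\ \ \mbox{for every } C<4,
\]
and that the second bound is tight for $15/4<C<4$. The lower bound hides a forest in $\F$, in which every candidate that has been examined closely has a child that could be four times better. The linear-cost estimator shows that no example can force a larger constant. It relies on the fact that $L_1$-distances are squares of Euclidean distances.

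The paper is organized as follows. Section~\ref{sdef} fixes the model and Section~\ref{sprev} reviews earlier estimates. Section~\ref{sest} presents the two estimators. The linear-cost one uses a strategy for a certain game, which is constructed in Section~\ref{sgame}. Section~\ref{slow} contains the lower bound and can be read directly after Section~\ref{sdef}.

\subsection{Definitions and Notation}\label{sdef}

Let $\F=\{f_1,\dots,f_n\}$ be densities on a space $\Omega$. We call the indices $v\in[n]$ \emph{candidates}. As in~\cite{MS08}, the \emph{test-functions} are $T_{uv}=\sgn(f_u-f_v)$, the inner product $f\cdot T$ is the integral of $T$ against $f$, and
\[
\opt=\min_v\|f_v-g\|_1,\qquad \Delta=\max_{u,v}\,(g-h)\cdot T_{uv}.
\]
An algorithm knows $n$, adaptively asks for values $f_k\cdot T_{uv}$ and $h\cdot T_{uv}$, and outputs a candidate. Its \emph{cost} is the number of values it asks for, including those that do not involve $h$. Other computation is not counted.

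To \emph{compare} $u$ and $v$ is to ask for $f_u\cdot T_{uv}$, $f_v\cdot T_{uv}$ and $h\cdot T_{uv}$. This reveals
\[
d(u,v)=\|f_u-f_v\|_1=(f_u-f_v)\cdot T_{uv},\qquad w(u,v)=|(f_u-h)\cdot T_{uv}|,
\]
and $w(v,u)$. In the analysis we also use $r(v)=\max_{k,l}|(f_v-h)\cdot T_{kl}|$, which the algorithms never compute. Directly from the definitions,
\begin{equation}\label{basic}
d(u,v)\leq w(u,v)+w(v,u),\qquad w(u,v)\leq r(u),\qquad r(u)\leq r(v)+d(u,v).
\end{equation}
We say that $c\in V\subseteq[n]$ is \emph{$K$-good for $V$} if $d(c,v)\leq K\,r(v)$ for all $v\in V$. Since $r(v)\leq\|f_v-g\|_1+\Delta$, a candidate $c$ that is $K$-good for $[n]$ satisfies
\begin{equation}\label{good}
\|f_c-g\|_1\leq (K+1)\,\opt+K\Delta.
\end{equation}

Let $x_v\in L_2(\Omega\times\mathbb R)$ be the indicator of $\{(\omega,t)\,;\,0\leq t\leq f_v(\omega)\}$. We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the norm and scalar product of this Hilbert space. This classical embedding (see~\cite{DeL97}) satisfies
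\[
|x_u-x_v|^2=d(u,v).
\]
Hence a scalar product $\ip{x_u-x_v}{x_k-x_l}$ is determined by four comparisons. A point $p$ is \emph{$s$-sparse} if it is given explicitly as a convex combination of at most $s$ of the $x_v$. For such a $p$, the numbers $|x_v-p|^2$ for all $v$ in a set $Z$ can be found with $O(s|Z|+s^2)$ comparisons.

For a probability distribution $\mu$ on candidates, let $m_\mu$ be the mean of $x_v$ and let $\Var(\mu)$ be the mean of $|x_v-m_\mu|^2$. A distribution written in place of an argument denotes an average; for example, $d(\mu,\nu)=\sum_{u,v}\mu(u)\nu(v)d(u,v)$. We have
\begin{equation}\label{var}
\sum_v\mu(v)|x_v-p|^2=\Var(\mu)+|m_\mu-p|^2,\qquad
d(\mu,\nu)=\Var(\mu)+\Var(\nu)+|m_\mu-m_\nu|^2.
\end{equation}
Throughout, $0<\eps\leq1/2$, and exponents written $O(1)$ are absolute constants. We make no attempt to optimize them.

\subsection{Previous Estimates}\label{sprev}

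The minimum distance estimate~\cite{Y85,DL01} has constant $3$ and cubic cost. The closest work to ours improves it as follows.

\begin{thm}[\cite{MS08}]
The guarantee $\|f-g\|_1\leq3\,\opt+2\Delta$ can be achieved deterministically with $O(n^2)$ inner products, and with $O(n)$ inner products if all the distances $d(u,v)$ are given. No deterministic algorithm in this model has a constant smaller than $3$.
\end{thm}

Cheaper deterministic estimates come from viewing the Scheff\'e test as an imprecise comparator~\cite{AFJOS18}. The maximum-finding algorithms of Ajtai, Feldman, Hassidim and Nelson~\cite{AFHN16} then give constant $3^k$ at cost $n^{1+2^{-\Theta(k)}}$. For abstract comparators they also prove that bounded error requires $n^{1+\Omega(1)}$ comparisons.

Randomized algorithms do better. Aliakbarpour, Bun and Smith~\cite{ABS24} and Aamand, Aliakbarpour, Chen and Silwal~\cite{AACS26} obtain constant $3$ from $\tilde O(n)$ pairwise tests, for any fixed additive error and failure probability. The latter paper also uses the geometry of $L_1$ to speed up the minimum loss-weight estimate after polynomial preprocessing. The recent algorithms of~\cite{Z26,AACSSZ26,KST26} reach the optimal constants in near-linear time with high probability. They sample from the candidates and examine them at individual points, so they lie outside the present model.

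\section{Estimators without preprocessing}\label{sest}

\subsection{Reduction to additive error}

We say that $U\subseteq[n]$ is \emph{normalized} if $d(u,v)\leq1$ for all $u,v\in U$, after $d$, $w$ and $r$ have been divided by a known positive unit (and the $x_v$ by its square root). It is enough to handle such sets, with an additive error.

\begin{lem}\label{lred}
Let $11/4\leq K\leq3$ and $\alpha\in\{1,3/2\}$. Suppose that for every $\eps$ and every normalized $U$ we can find, with $|U|^\alpha\eps^{-O(1)}$ comparisons, a candidate $c\in U$ such that
\begin{equation}\label{add}
d(c,v)\leq K\,r(v)+6\eps\qquad\mbox{for all }v\in U.
\end{equation}
Then for every $\eps$ and every $V$ we can find a $(K+\eps)$-good candidate for $V$ with $|V|^\alpha\eps^{-O(1)}$ comparisons.
\end{lem}

\begin{proof}
Assume $|V|\geq2$ and let $\rho=\min_{v\in V}r(v)$. Split $V$ into pairs and compare each pair. From $\{u,v\}$ keep one candidate $u$ with $w(u,v)\leq w(v,u)$. Keep the unpaired candidate too, if there is one. By \eqref{basic}, $d(u,v)\leq2r(v)$, so $r(u)\leq3r(v)$. Recursively, with accuracy $1/2$, find a candidate $c_0$ that is $4$-good for the kept set. Then $r(c_0)\leq5\cdot3\rho$.

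Compare $c_0$ with all of $V$ and let $W=\max_{v\in V}w(c_0,v)$. We have $W\leq15\rho$, and $d(c_0,v)\leq W+r(v)$ for all $v\in V$. If $W=0$, output $c_0$. Otherwise $U=\{v\in V\,;\,d(c_0,v)\leq4W\}$ is normalized with unit $8W$. Apply the hypothesis to $U$ with accuracy $\eps/720$ and output the resulting $c$.

In the original units, every $v\in U$ has $d(c,v)\leq Kr(v)+\eps W/15\leq(K+\eps)r(v)$. Every $v\in V\setminus U$ has $r(v)>3W$, and hence $d(c,v)\leq5W+r(v)<\frac83r(v)$. The sizes of the sets in the recursion decrease geometrically, which gives the bound on the cost.
\end{proof}

\subsection{A linear-cost estimator -- the midpoint estimate}

Fix a normalized set $U$. The estimator repeatedly plays the following \emph{covering game}. There are $N$ \emph{items}. Item $i$ consists of a candidate $v_i\in U$ and a number $R_i\in[-1,2]$, and we write $x_i$ for $x_{v_i}$. Initially all items are \emph{alive}. The player wants a point $p$ with $|x_i-p|^2\leq R_i$ for all alive items. A \emph{witness} is a distribution $\tau$ on alive items with $\Var(\tau)>R(\tau)$; by \eqref{var}, it proves that no such point exists. Whenever the player presents a witness, an opponent must delete an item in its support. The next lemma is proved in Section~\ref{sgame}.

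\begin{lem}\label{lgame}
For every $0<\gamma\leq1/2$ the player has a deterministic strategy with the following properties against every opponent. It uses $N\gamma^{-O(1)}$ comparisons in total. Its witnesses have supports of size $\gamma^{-O(1)}$. It ends with a $\gamma^{-O(1)}$-sparse point $p$ such that $|x_i-p|^2\leq R_i+\gamma$ for all alive items.
\end{lem}

We always use this strategy with $\gamma=\eps^2/2$. Let
\[
a_c(v)=d(c,v)/3-2\eps,
\]
and say that $v\in U$ \emph{objects} to $c$ if $r(v)<a_c(v)$. A candidate to which nobody objects satisfies \eqref{add} with $K=3$. The algorithm keeps a candidate $c$ and a point $p$ around which the objectors to $c$ are confined. In each iteration it either confines them more tightly, or moves to a candidate whose objectors are confined more tightly.

\algo{{\bf Algorithm 1} - {\sc Midpoint estimate}.
\begin{enumerate}
\item Play the game on the items $(v,k\eps)$, for $v\in U$ and $k=0,\dots,\lceil1/\eps\rceil$. Given a witness, compare all pairs in its support, find $i,j$ with $w(v_i,v_j)>R_i$, and delete $i$. Let $o$ be the final point.
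\item Choose any $c\in U$. Set $p\leftarrow o$ and $\Phi\leftarrow2$.
\item While $\Phi>0$:
\begin{enumerate}
\item Let $c'\in U$ be a candidate with $x_{c'}$ nearest to $(o+p)/2$. Compute
\begin{align*}
A&=\{u\in U\,;\,a_c(u)>0,\ |x_u-p|^2+a_c(u)\leq\Phi\},\\
B&=\{v\in U\,;\,a_{c'}(v)>0,\ |x_v-o|^2\leq a_{c'}(v)+2\eps\}.
\end{align*}
\item Start two separate games: one on $A$ with $R_u=\Phi-2\gamma-a_c(u)$, and one on $B$ with $R_v=\Phi-2\gamma-a_{c'}(v)$.
\item As long as both games present witnesses, compare every $u$ in the support of the first with every $v$ in the support of the second. Either delete from the first game a $u$ with $w(u,v)>a_c(u)$, or delete from the second game a $v$ with $w(v,u)>a_{c'}(v)$. The other game waits with its current witness.
\item When a game ends, let $p$ be its final point and set $\Phi\leftarrow\Phi-\gamma$. If it is the game on $B$, also set $c\leftarrow c'$.
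\end{enumerate}
\item Output $c$.
\end{enumerate}}

\begin{thm}\label{tmid}
Let $f$ be the distribution selected by Algorithm~1 combined with Lemma~\ref{lred}. Then
\[
\|f-g\|_1\leq(4+\eps)\,\opt+(3+\eps)\Delta.
\]
The total number of inner products is $n\,\eps^{-O(1)}$.
\end{thm}

\begin{proof}
A witness $\tau$ in Step~1 has $d(\tau,\tau)=2\Var(\tau)>2R(\tau)$. So some $i,j$ in its support have $d(v_i,v_j)>R_i+R_j$, and by \eqref{basic} one of them can be deleted. An item with $R_i\geq r(v_i)$ is never deleted. If $r(v)\leq1$, the item $(v,\lceil r(v)/\eps\rceil\eps)$ therefore survives, and
\begin{equation}\label{center}
|x_v-o|^2\leq r(v)+2\eps.
\end{equation}
If $r(v)>1$, then \eqref{center} holds because $U$ is normalized.

The main point is that the deletion in Step~3(c) is always possible. Let $\mu$ and $\nu$ be the witnesses on $A$ and on $B$. Put the origin at $o$, and write $z=x_{c'}$, $a=a_c(\mu)$ and $b=a_{c'}(\nu)$. The definitions of a witness and of $A$ give
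\[
\Var(\mu)+a>\Phi-\eps^2,\qquad\Var(\nu)+b>\Phi-\eps^2,\qquad\Var(\mu)+|m_\mu-p|^2+a\leq\Phi.
\]
It follows that
\begin{equation}\label{e1}
|m_\mu-p|<\eps\qquad\mbox{and}\qquad\Var(\nu)-\Var(\mu)>a-b-\eps^2.
\end{equation}
By the choice of $c'$ and \eqref{var}, we have $|z-p/2|^2\leq\Var(\mu)+|m_\mu-p/2|^2$. Expanding the squares and using $|m_\mu-z|\leq1$, we get
\begin{equation}\label{e2}
|z|^2-\ip{z}{m_\mu}\leq\Var(\mu)+\ip{m_\mu-z}{m_\mu-p}\leq\Var(\mu)+\eps.
\end{equation}
By the definition of $B$, the mean of $|x_v|^2$ under $\nu$ is at most $b+2\eps$. Thus
\begin{equation}\label{e3}
3b+6\eps=d(c',\nu)\leq|z|^2-2\ip{z}{m_\nu}+b+2\eps.
\end{equation}
We now use $|m_\mu-m_\nu|^2\geq2\ip{z}{m_\mu-m_\nu}-|z|^2$ in \eqref{var}, and then apply \eqref{e3}, \eqref{e2} and \eqref{e1} in this order:
\begin{align*}
d(\mu,\nu)&\geq\Var(\mu)+\Var(\nu)+2\ip{z}{m_\mu}-2\ip{z}{m_\nu}-|z|^2\\
&\geq\Var(\mu)+\Var(\nu)+2b+4\eps-2\big(|z|^2-\ip{z}{m_\mu}\big)\\
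&\geq\Var(\nu)-\Var(\mu)+2b+2\eps\\
&>a+b.
\end{align*}
Hence some compared pair has $d(u,v)>a_c(u)+a_{c'}(v)$, and by \eqref{basic} one of the two deletions is available.

Next we show that at the start and at the end of every iteration,
\begin{equation}\label{inv}
|x_v-p|^2+a_c(v)\leq\Phi\qquad\mbox{for every $v$ that objects to $c$.}
\end{equation}
Initially the left side is at most $4/3$. Suppose \eqref{inv} holds when an iteration starts. Then $A$ contains all objectors to $c$, and by \eqref{center}, $B$ contains all objectors to $c'$. Since $w(u,v)\leq r(u)$, no objector is deleted from its game. Lemma~\ref{lgame}, applied to the game that ends, gives \eqref{inv} for the new $c$, $p$ and $\Phi$. At the end $\Phi\leq0$, whereas an objector would have $a_c(v)>0$. So nobody objects to the output.

There are $O(\eps^{-2})$ games, each with $O(|U|/\eps)$ items. A deletion costs $\eps^{-O(1)}$ comparisons. The points $o$ and $p$ are $\eps^{-O(1)}$-sparse, so Step~3(a) costs $|U|\eps^{-O(1)}$. The total is $|U|\eps^{-O(1)}$. The theorem follows from Lemma~\ref{lred} and \eqref{good}.
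\end{proof}

\subsection{Going below 4 -- the landmark estimate}

Our second estimator serves to show that the exponent in the lower bound is exact. Let $U$ be normalized, $N=|U|$ and $s=\lceil\sqrt N\rceil$. Put $W(u)=\max_{v\in U}w(u,v)$. If $N<4s$ we can afford to output the minimizer of $W$, which is $2$-good by \eqref{basic}. So assume $N\geq4s$.

We predict distances as in a pivoted Cholesky decomposition. Some candidates are made \emph{landmarks}, and each landmark is compared with all of $U$. Let $\bar x_v$ be the orthogonal projection of $x_v$ on the affine hull of the landmarks, and let $z_v=x_v-\bar x_v$. The distances to the landmarks determine the prediction
\[
e(u,v)=|\bar x_u-\bar x_v|^2+|z_u|^2+|z_v|^2=d(u,v)+2\ip{z_u}{z_v}.
\]
As in~\cite{ABS24}, we also keep lower bounds $\ell(v)\leq r(v)$. A pair $(u,v)$ is \emph{long} if $d(u,v)>\ell(u)+\ell(v)+3\eps$.

\algo{{\bf Algorithm 2} - {\sc Landmark estimate}.\\
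Start with one arbitrary landmark and $\ell\equiv0$.
\begin{enumerate}
\item While some $u$ has at least $s$ candidates $v$ with $e(u,v)>\ell(u)+\ell(v)+2\eps$, compare $u$ with $s$ of them. If one of these has $d(u,v)>\ell(u)+\ell(v)+\eps$, set $\ell(u)\leftarrow\max\{\ell(u),\min\{w(u,v),1\}\}$, and symmetrically for $v$. Otherwise make $u$ a landmark.
\item Let $L$ consist of $4s$ candidates with the smallest $\ell$, and let $\lambda=\max_L\ell$. Choose $c\in L$ and compare it with all of $U$. Let $c'$ maximize $d(c,c')-\ell(c')$, and compare it with all of $U$. If one of $c,c'$ forms a long pair with at least $2s$ candidates, make it a landmark and return to Step~1.
\item Let $E=L\cup\{v\,;\,(c,v)\mbox{ is long}\}$. Find $b\in E$ minimizing $W(b)$. Output $b$ if $W(b)\leq7\lambda/4$, and output $c$ otherwise.
\end{enumerate}}

\begin{thm}\label{tland}
Let $f$ be the distribution selected by Algorithm~2 combined with Lemma~\ref{lred}. Then
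\[
\|f-g\|_1\leq(15/4+\eps)\,\opt+(11/4+\eps)\Delta.
\]
The total number of inner products is $n^{3/2}\eps^{-O(1)}$.
\end{thm}

\begin{proof}
When $u$ is chosen as a new landmark, at least $s$ candidates $v$ have $|e(u,v)-d(u,v)|>\eps$. This is immediate in Step~1. In Step~2 it holds because fewer than $s$ of the long pairs $(u,v)$ have $e(u,v)>\ell(u)+\ell(v)+2\eps$. The new landmark decreases $\sum_v|z_v|^2$, initially at most $N$, by
\[
\sum_v\ip{z_u}{z_v}^2/|z_u|^2\geq s\eps^2/4.
\]
So there are $O(\sqrt N/\eps^2)$ landmarks and executions of Step~2, each costing $O(N)$. An update of $\ell$ costs $s$ comparisons and makes $\ell(u)+\ell(v)\geq d(u,v)$. It therefore increases $\sum_v\ell(v)\leq N$ by more than $\eps$. Step~3 costs $O(sN)$. The total is $O(N^{3/2}/\eps^2)$.

When Step~3 is reached, some $u\in L$ forms a long pair with neither $c$ nor $c'$. The triangle inequality through $u$ gives $d(c,c')-\ell(c')\leq3\lambda+6\eps$. By the choice of $c'$,
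\begin{equation}\label{three}
d(c,v)\leq3\lambda+r(v)+6\eps\qquad\mbox{for all }v\in U.
\end{equation}
Note that $r(v)\geq W(b)$ for $v\in E$, and $r(v)\geq\ell(v)\geq\lambda$ for $v\notin E$. If $b$ is output, then $d(b,v)\leq W(b)+r(v)\leq\frac{11}4r(v)$ for all $v$. Suppose $c$ is output. For $v\in E$ we have $r(v)>7\lambda/4$, and \eqref{three} gives $d(c,v)\leq\frac{19}7r(v)+6\eps$. For $v\notin E$ the pair $(c,v)$ is not long, so $d(c,v)\leq2r(v)+3\eps$. Thus \eqref{add} holds with $K=11/4$.
\end{proof}

\section{A strategy for the covering game}\label{sgame}

In this section we prove Lemma~\ref{lgame}. A single small witness can be found as for minimum enclosing balls~\cite{BC03}. The difficulty is that the opponent may destroy $\Omega(N)$ witnesses, so each must cost only $\gamma^{-O(1)}$ on average. We combine merge-and-reduce~\cite{CM96} (used for kernel means in~\cite{SDM22}), sampling by expanders, and a recursive form of multiplicative reweighting~\cite{C95,AHK12}.

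Let $\delta=\gamma/5$. Let $H$ be the convex hull of $\{x_v\,;\,v\in U\}$, and put the origin at one of these $x_v$. Define $\varphi_i(p)=|x_i-p|^2-R_i$. For a distribution $\mu$ on items let
\[
\varphi_\mu(p)=\sum_i\mu(i)\varphi_i(p)=|m_\mu-p|^2+\Var(\mu)-R(\mu).
\]
On $H$ these functions are convex and $2$-Lipschitz, with values in $[-2,2]$. A distribution $\tau$ on alive items is a witness if and only if $\varphi_\tau>0$ everywhere on $H$.

We use Maurey's argument: a convex combination of $k$ vectors of norm at most $\rho$ is within $\rho/\sqrt s$ of an average of $s$ of them, with repetitions allowed. (The average of $s$ independent draws has mean squared error at most $\rho^2/s$.) Such an average can be found deterministically from the Gram matrix, which in our applications costs $O(k^2)$ comparisons.

\begin{lem}\label{lsketch}
There is an integer $D=\delta^{-O(1)}$, depending only on $\delta$, with the following property. Given a distribution $\mu$ on a set $Z$ of items, we can compute with $|Z|\delta^{-O(1)}$ comparisons a list of distributions on $Z$, called the \emph{sketches} of $\mu$, such that
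\begin{itemize}
\item[(a)] every sketch $\sigma$ has support of size at most $D$, and $|\varphi_\sigma-\varphi_\mu|\leq\delta$ on $H$;
\item[(b)] every set $X$ that meets the supports of all the sketches has $\mu(X)\geq1/(4D)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $y_i=3(x_i,|x_i|^2-R_i)$, a vector of norm less than $7$, and let $y_\sigma$ denote its mean under $\sigma$. For $p\in H$,
\[
|\varphi_\sigma(p)-\varphi_\mu(p)|=\tfrac13|\ip{y_\sigma-y_\mu}{(-2p,1)}|\leq|y_\sigma-y_\mu|.
\]

First we find one distribution $\nu$ with small support and $|y_\nu-y_\mu|\leq\delta/4$. Let $s_k=\lceil(3/2)^k(200/\delta)^2\rceil$. Start from $\mu$ and perform passes $k=0,1,\dots$. If the current support has at least $2s_k$ items, split it into blocks of sizes between $2s_k$ and $4s_k$. Use Maurey's argument to replace the conditional distribution on each block by one on at most $s_k$ items, keeping the mass of the block. If the support has fewer than $2s_k$ items, reduce it to at most $s_0$ items and stop. The support before pass $k$ has size at most $2^{-k}|Z|$, so the total cost is $O(\sum_k2^{-k}|Z|s_k)=O(|Z|/\delta^2)$. The total error is at most $7/\sqrt{s_0}+\sum_k7/\sqrt{s_k}<\delta/4$.

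Next let $M=\lceil56|Z|/\delta\rceil$ and take $\lfloor M\mu(i)\rfloor$ copies of each item $i$. Let $\mu'$ be the distribution of a uniformly random copy. There are at least $M-|Z|$ copies, so $\mu'\leq2\mu$ and $|y_{\mu'}-y_\mu|\leq7\cdot2|Z|/M\leq\delta/4$.

There are absolute constants $D_0$ and $\lambda_0<1$ such that, on any number of vertices, some $D_0$-regular multigraph has a normalized adjacency matrix of norm at most $\lambda_0$ on vectors of mean zero (see, e.g., \cite[Section~2]{D07}). Taking a power, we obtain a $D$-regular multigraph on the copies, with $D=\delta^{-O(1)}$, for which this norm is at most $\delta/40$. Let $\sigma_j$ be the distribution of a random neighbor of the copy $j$. Applying the norm bound in each coordinate, the average of $|y_{\sigma_j}-y_{\mu'}|^2$ over $j$ is at most $49(\delta/40)^2<\delta^2/32$. So at least half of the copies $j$ have $|y_{\sigma_j}-y_{\mu'}|\leq\delta/4$.

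The sketches are those $\sigma_j$ for which $|y_{\sigma_j}-y_\nu|\leq3\delta/4$. Testing this costs $\delta^{-O(1)}$ comparisons for each $j$. Property (a) holds, and at least half of the copies $j$ pass the test. A copy is a neighbor of at most $D$ copies. Hence a set $X$ as in (b) has $\mu'(X)\geq1/(2D)$, and so $\mu(X)\geq1/(4D)$.
\end{proof}

We call $\mu$ \emph{active} if one of its sketches is supported on alive items. An inactive distribution stays inactive, and by (b) at least $1/(4D)$ of its mass has been deleted.

\begin{lem}\label{lbase}
Given $k$ distributions with their sketches, the player can find a $\delta^{-O(1)}$-sparse point $p$ such that $\varphi_\mu(p)\leq4\delta$ for each given $\mu$ that is still active at the end. This takes $(k+1)^2\delta^{-O(1)}$ comparisons, and the witnesses presented have supports of size $\delta^{-O(1)}$.
\end{lem}

\begin{proof}
Fix one sketch of each active distribution. Let $J=\lceil4/\delta^2\rceil$ and $p_1=0$. For $t=1,\dots,J$ do the following. If every fixed sketch $\sigma$ has $\varphi_\sigma(p_t)\leq3\delta$, return $p_t$. Otherwise choose an active $\mu_t$ whose fixed sketch $\sigma_t$ has $\varphi_{\sigma_t}(p_t)>3\delta$, and let $p_{t+1}$ be the average of $m_{\sigma_1},\dots,m_{\sigma_t}$.

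Suppose that no point is returned. The usual update formula for a sample variance gives, for every $p$,
\[
\sum_{t=1}^J|m_{\sigma_t}-p|^2\geq\sum_{t=1}^J|m_{\sigma_t}-p_{J+1}|^2
=\sum_{t=1}^J\Big(1-\frac1t\Big)|m_{\sigma_t}-p_t|^2\geq\sum_{t=1}^J|m_{\sigma_t}-p_t|^2-2\sqrt J.
\]
Hence $\frac1J\sum_t\varphi_{\sigma_t}(p)>3\delta-2/\sqrt J\geq2\delta$. Replacing $\sigma_t$ by another sketch of $\mu_t$ changes $\varphi_{\sigma_t}$ by at most $2\delta$ on $H$. So, as long as all the $\mu_t$ are active, we obtain a witness by choosing for each $t$ a sketch of $\mu_t$ supported on alive items and averaging. This needs no comparisons. We present such witnesses until some $\mu_t$ becomes inactive, and then start again. There are at most $k$ restarts.
\end{proof}

It remains to pass from averages to individual items. Plain reweighting would take about $\log N$ rounds. We avoid this factor by handing the few items of large weight to a recursive call. Let
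\[
\eta_k=\frac{2^{-k}}{\max\{8D,\lceil24/\delta\rceil\}},\qquad L_k=\eta_k^{-3},\qquad\beta_k=4\delta+24\eta_k\leq\gamma.
\]
Below, $Z$ is a set of items and ${\cal B}$ is a list of at most $k$ distributions with their sketches.

\algo{{\bf Algorithm 3} - {\sc Cover}$(k,Z,{\cal B})$.\\
If $Z=\emptyset$, return the point given by Lemma~\ref{lbase} for ${\cal B}$. Otherwise give each item of $Z$ weight $1$, and for $t=1,\dots,L_k$:
\begin{enumerate}
\item Let $\mu_t$ be the distribution on the alive items of $Z$ proportional to the weights, and compute its sketches. (If none is alive, omit $\mu_t$.)
\item Let $Z_t$ be the set of alive items of $Z$ with weight at least $L_k^2$.
\item Let $p_t=\mbox{\sc Cover}(k+1,Z_t,{\cal B}\cup\{\mu_t\})$.
\item Multiply the weight of each alive $i\in Z$ by $1+\eta_k(\varphi_i(p_t)-\beta_{k+1})$.
\end{enumerate}
Return an $\eta_k^{-2}$-sparse point within $\eta_k$ of the average of the $p_t$, found by Maurey's argument. (Each call has its own weights.)}

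\begin{proof}[Proof of Lemma~\ref{lgame}]
We claim that a call at depth $k$ terminates with a point $p$ such that, at that moment,
\begin{equation}\label{claim}
\varphi_\mu(p)\leq\beta_k\ \mbox{ for all active }\mu\in{\cal B},\qquad\varphi_i(p)\leq\beta_k\ \mbox{ for all alive }i\in Z.
\end{equation}
The strategy is the call with $k=0$, with all the items, and with ${\cal B}$ empty. We prove the claim by induction on $|Z|$, for all $k$ and ${\cal B}$ at once. For $Z=\emptyset$ it follows from Lemma~\ref{lbase}. Let $Z\neq\emptyset$, and write $\eta=\eta_k$ and $L=L_k$.

The total weight of the alive items never exceeds $|Z|$. Indeed, suppose this holds before round $t$. Then
\begin{equation}\label{shrink}
|Z_t|\leq|Z|/L^2<|Z|,
\end{equation}
so the induction hypothesis applies to the recursive call. If $\mu_t$ is active after that call, the total is multiplied by at most $1+\eta(\varphi_{\mu_t}(p_t)-\beta_{k+1})\leq1$; here we use that all the factors are positive, so that deletions only help. If $\mu_t$ is inactive, the total is multiplied by at most $(1-\frac1{4D})(1+2\eta)\leq1$.

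Let $i\in Z$ be alive at the end. Its weight does not grow in a round with $i\in Z_t$, so its final weight is at most $2L^2$. Put $u_t=\varphi_i(p_t)-\beta_{k+1}\in[-3,2]$. We have $\eta\leq1/240$, and $\ln(1+x)\geq x-x^2$ for $|x|\leq1/2$. Therefore
\[
\eta\sum_tu_t-9\eta^2L\leq\ln(2L^2)\leq1/\eta.
\]
Thus the average of $\varphi_i(p_t)$ over $t$ is at most $\beta_{k+1}+10\eta$. A distribution $\mu\in{\cal B}$ that is active at the end was active throughout, so $\varphi_\mu(p_t)\leq\beta_{k+1}$ for every $t$. By convexity, both bounds hold at the average of the $p_t$. Moving to the sparse point adds at most $2\eta$. Since $\beta_{k+1}+12\eta=\beta_k$, we have proved \eqref{claim}.

Finally we count comparisons. A call at depth $k$ returns an $\eta_k^{-O(1)}$-sparse point. Charge each recursive call with an empty set to its caller. By Lemmas~\ref{lsketch} and~\ref{lbase}, and since $k+2$ and $1/\delta$ are at most $1/\eta_k$, a call at depth $k$ with $Z\neq\emptyset$ is charged at most $|Z|\eta_k^{-\kappa}$ comparisons, for an absolute constant $\kappa$. Let $P_k=L_0\cdots L_{k-1}\geq2^{3k(k-1)/2}$. There are at most $P_k$ calls at depth $k$, and by \eqref{shrink} each has $|Z|\leq N/P_k^2$. The total is at most
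\[
\sum_{k\geq0}\frac{N\eta_k^{-\kappa}}{P_k}\leq N\eta_0^{-\kappa}\sum_{k\geq0}2^{\kappa k-3k(k-1)/2}=N\gamma^{-O(1)}.\qedhere
\]
\end{proof}

\section{Lower bound examples}\label{slow}

We now show that the constant $4$ in Theorem~\ref{tmid} and the exponent $3/2$ in Theorem~\ref{tland} are best possible. A rooted forest on $[n]$ is \emph{alternating} if every child has the opposite parity to its parent. The \emph{relationship} of $u$ to $v$ is one of the following: equal, parent, child, sibling, or none of these. Distinct roots are not siblings.

\begin{lem}\label{lforest}
Fix $n$ and $0<\eta<1$. For every alternating forest and every leaf $j$ that has a parent $c$, there are distributions $f_1,\dots,f_n$ and $g=h$ on a finite set such that
\[
\|f_j-g\|_1\leq\frac{1+\eta}{3+\eta},\qquad\|f_c-g\|_1\geq\frac{4-\eta}{3+\eta}.
\]
Moreover, each value $f_k\cdot T_{uv}$ or $h\cdot T_{uv}$ is determined by the indices occurring in it and their relationships, through a rule that depends on neither the forest nor $j$.
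\end{lem}

We first derive the lower bound from the lemma. The adversary commits to a candidate once it has been queried often. The same device is used for imprecise comparators in~\cite{AFHN16} and for metric medians in~\cite{Ch15}.

\begin{thm}\label{tlow}
Let $n\geq100$ and $0<\eta<1$. For every deterministic algorithm that uses at most $n^{3/2}/400$ inner products, there is an input with $h=g$ on which its output $f$ satisfies
\[
\|f-g\|_1\geq\frac{4-\eta}{3+\eta},\qquad\mbox{while}\qquad\opt\leq\frac{1+\eta}{3+\eta}.
\]
\end{thm}

\begin{proof}
Let $q=\lfloor\sqrt n/4\rfloor\geq0.15\sqrt n$. The algorithm makes fewer than $qn/48$ queries. Each query \emph{marks} the at most three pairs of distinct indices occurring in it, so fewer than $qn/16$ pairs are ever marked. A vertex is \emph{busy} if it lies in at least $n/8$ marked pairs. Fewer than $q$ vertices ever become busy.

The adversary starts with a forest that has no edges. It answers each query by the rule of Lemma~\ref{lforest}, applied to the current forest. After answering, it gives $q$ children to each vertex $c$ that has just become busy, one such vertex at a time. The children are chosen among the vertices that have the opposite parity to $c$, are not busy, have no parent, and form no marked pair with $c$. In addition, no two of the children may form a marked pair.

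This choice is possible. The vertex $c$ lies in at most $n/8+2$ marked pairs, so the number of eligible vertices is at least
\[
(n-1)/2-q-q^2-(n/8+2)\geq n/4.
\]
The marked pairs among them form a graph of average degree less than $q/2$. By Tur\'an's theorem, this graph has an independent set of size at least $(n/4)/(q/2+1)\geq q$.

Only busy vertices have children, so the new children were isolated, and $c$ had no children before. Hence we still have an alternating forest. The only relationships that change are those among $c$ and its new children, and none of these pairs is marked. All earlier answers therefore remain valid.

Let $c$ be the output. If $c$ is not busy, give it $q$ children in the same way. In either case one of its $q$ children, say $j$, is not busy and is thus a leaf. On the input that Lemma~\ref{lforest} provides for the final forest and $j$, the algorithm receives the same answers and outputs $c$.
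\end{proof}

Letting $\eta\to0$, and recalling Theorem~\ref{tmid}, we obtain the following.

\begin{cor}
For every fixed $\eps>0$, the guarantee $\|f-g\|_1\leq4\,\opt+3\Delta+\eps$ can be achieved deterministically with $O(n)$ inner products. For $0\leq C<4$, any $C'$, and $0\leq\eps<(4-C)/3$, every deterministic algorithm with the guarantee $\|f-g\|_1\leq C\,\opt+C'\Delta+\eps$ needs $\Omega(n^{3/2})$ inner products.
\end{cor}

In particular, any deterministic variant of the efficient minimum loss-weight estimate that keeps its constant and its linear cost must spend $\Omega(n^{3/2})$ inner products on preprocessing. Also, the algorithms of~\cite{ABS24,AACS26} have no deterministic counterpart of near-linear cost in this model.

Linear cost is necessary for every finite $C$. To see this, take distinct point masses $f_1,\dots,f_n$ and $g=h=f_j$. The algorithm must output $j$, but $h\cdot T_{uv}=0$ unless $j\in\{u,v\}$.

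\begin{proof}[Proof of Lemma~\ref{lforest}]
We define nonnegative functions of total mass $3+\eta$ on a disjoint union $\Omega_0\cup\Omega_1\cup\Pi$. Dividing them by $3+\eta$ gives the distributions. The parts $\Omega_0$ and $\Omega_1$ create the distances between the candidates, and the part $\Pi$ conceals $j$.

\medskip\noindent\emph{The parts $\Omega_0$ and $\Omega_1$.}
For $b\in\{0,1\}$, partition $[n]$ into \emph{$b$-families} as follows. Each vertex of parity $b$ forms a family together with its children. Each root of the other parity forms a family by itself. Let $\Omega_b$ be a copy of $\{-1,1\}^n$ with the uniform probability measure, and assign a separate coordinate to each $b$-family. If $\xi$ is the coordinate of the family of $v$, put $\chi^b_v=\xi$ when $v$ has parity $b$, and $\chi^b_v=-\xi$ otherwise. On $\Omega_b$ let
\[
f_v=1+\chi^b_v,\qquad g=f_j.
\]
Let $G^b_{uv}={\rm E}[\chi^b_u\chi^b_v]$. It equals $1$ if $u=v$ or if $u,v$ are siblings in one $b$-family. It equals $-1$ if they are parent and child in one $b$-family, and $0$ otherwise. So it is determined by $u$, $v$ and their relationship. On $\Omega_b$ we have $T_{uv}=(\chi^b_u-\chi^b_v)/2$. Hence $\Omega_b$ contributes $(G^b_{ku}-G^b_{kv})/2$ to $f_k\cdot T_{uv}$, and $(G^b_{ju}-G^b_{jv})/2$ to $g\cdot T_{uv}$.

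\medskip\noindent\emph{The part $\Pi$.}
Let $\Pi$ be the set of orderings of $[n]$, with the counting measure. Write $\pi(v)$ for the position of $v$ in $\pi$, and $\bar\pi$ for the reverse of $\pi$. Let $P_b$ be the distribution of the following random ordering.
\begin{itemize}
\item First come the vertices $v$ with $G^b_{jv}=1$, in uniformly random order.
\item Then come the $b$-families not containing $j$, one after another, in uniformly random order. Within a family, the vertex of parity $b$ (if any) is first, and the others follow in uniformly random order.
\item Last come the vertices $v$ with $G^b_{jv}=-1$. If $c$ has parity $b$, this is just $c$. Otherwise there are none, because $j$ is a leaf.
\end{itemize}
Let $P=(P_0+P_1)/2$, and define
\[
f_v(\pi)=\frac{P(\pi)+P(\bar\pi)}2+\frac{\eta}{n!}\cdot\frac{2\pi(v)}{n+1},\qquad g(\pi)=P(\pi)+\frac\eta{n!}.
\]
Each of these functions has mass $1+\eta$ on $\Pi$. We have $T_{uv}(\pi)=\sgn(\pi(u)-\pi(v))$, which changes sign under reversal. So the first term of $f_k$ contributes nothing to $f_k\cdot T_{uv}$, and the contribution of the second term depends on neither the forest nor $j$. This proves the assertion about $f_k\cdot T_{uv}$.

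\medskip\noindent\emph{The values $g\cdot T_{uv}$.}
Let $y^b_{uv}$ be the mean of $\sgn(\pi(u)-\pi(v))$ under $P_b$. Adding up the three parts,
\[
g\cdot T_{uv}=\frac12\sum_{b=0}^1\big(G^b_{ju}-G^b_{jv}+y^b_{uv}\big).
\]
Let $S$ be the $b$-family of $j$. Up to exchanging $u$ and $v$, the following table covers all cases.
\begin{center}
\begin{tabular}{l|c|c|c|}
 & $G^b_{ju}-G^b_{jv}$ & $y^b_{uv}$ & sum\\
\hline
$u$ is the parent of $v$, in a $b$-family other than $S$ & $0$ & $-1$ & $-1$\\
$u$ is the parent of $v$, both in $S$ (so $u=c$) & $-2$ & $1$ & $-1$\\
$u,v$ are equal, or siblings in one $b$-family & $0$ & $0$ & $0$\\
$u\in S$ and $v\notin S$ & $\pm1$ & $\mp1$ & $0$\\
$u,v$ are in two different $b$-families, neither of them $S$ & $0$ & $0$ & $0$\\
\hline
\end{tabular}
\end{center}
A parent and its child share a $b$-family for exactly one $b$. Thus $g\cdot T_{uv}$ is $-1/2$ if $u$ is the parent of $v$, is $1/2$ if $u$ is a child of $v$, and is $0$ otherwise. This rule does not involve $j$.

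\medskip\noindent\emph{The distances.}
Under $P$, the vertex $j$ always precedes $c$. So $P$ and its reversal have disjoint supports, and $\sum_\pi|P(\pi)-P(\bar\pi)|/2=1$. Since $|2\pi(v)/(n+1)-1|\leq1$, the part $\Pi$ contributes between $1-\eta$ and $1+\eta$ to every $\|f_v-g\|_1$. The other two parts contribute nothing to $\|f_j-g\|_1$. If $b$ is the parity of $c$, then $\chi^b_c=-\chi^b_j$, and $\Omega_b$ contributes $2$ to $\|f_c-g\|_1$. On $\Omega_{1-b}$ the two signs are independent, and the contribution is $1$. Hence, before the division, $\|f_j-g\|_1\leq1+\eta$ and $\|f_c-g\|_1\geq4-\eta$.
\end{proof}

Our results leave open what happens at the threshold itself when no additive error is allowed.

\begin{que}
Can the guarantee $\|f-g\|_1\leq4\,\opt+O(\Delta)$ be achieved deterministically with $n^{1+o(1)}$ inner products?
\end{que}

\end{document}
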